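# AGGREGATED FOUR-CERTIFICATE MINIMAX RATES FOR PARTIALLY LINEAR MODELS WITH MANY OUTCOMES AND TREATMENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate for a $d\times m$ matrix of partially linear coefficients when each of $m$ outcomes and $d$ treatments has its own nuisance class, approximation budget and stochastic budget. We condition on the covariates. The model requires $d\le cn$, norm bounds on the means, nondegenerate treatment noise, and two noise vectors that are each centered and sub-Gaussian given the other, with dimension-free constants. Up to constants, the worst-class Frobenius risk is $\sqrt{md/n}$ plus the scalar four-certificate polynomial at aggregated budgets. Approximation budgets combine in $\ell_2$, stochastic budgets combine in $\ell_4$, and the treatment totals are capped at one. Neither coefficient sparsity nor shared nuisance structure is assumed.

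For one treatment and common budgets $(a,s,b,t)$, the risk per coefficient falls to $n^{-1/2}+(a+s^2)(b+t^2)$ once $m\ge n(b+t^2)^2$. Rules that treat outcomes separately cannot improve on the scalar rate. With $\sqrt n$ outcomes and correctly specified classes of equal radius, the sharp requirement for root-$n$ average error therefore weakens from $n^{-1/4}$ to $n^{-1/8}$. The rule needs no budget inputs when the aggregated budgets and $md/n$ are below a constant.

## 1 Introduction

A study with many outcomes or treatments fits one nuisance regression for each variable. Every fit has an approximation error and a stochastic error, so there are $2(m+d)$ budgets. We find how these budgets combine in the minimax risk and construct an estimator that attains it.

The scalar problem is understood. Write $q=n^{-1/2}$, $A=a+s^2$ and $B=b+t^2$, where $(a,s)$ and $(b,t)$ are the outcome and treatment budgets. For bounded iid data the worst-pair rate is $q+X$, with

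$$X(a,s,b,t)=AB+M+O+P,\qquad M=(s\wedge t)^2,\quad O=t(a\wedge t),\quad P=s(b\wedge s)\tag{1}$$

(Gu, 2026; Hu & Simchi-Levi, 2026; Anonymous, 2026). Anonymous (2026) also shows that special geometry can remove $M,O,P$: full interval boxes have rate $q+AB$. For general classes with $a=b=0$ and $s=t$, however, the rate is that of double machine learning (Chernozhukov et al., 2018). Root-$n$ estimation then requires $s\lesssim n^{-1/4}$.

Now let the four budgets be vectors. In the fixed-design sub-Gaussian experiment of Section 2, we prove that the Frobenius risk has order

$$\sqrt{md/n}+X\bigl(\|a\|_2,\ \|s\|_4,\ 1\wedge\|b\|_2,\ 1\wedge\|t\|_4\bigr).$$

Total prediction error is governed by $\|s\|_2$, yet only $\|s\|_4$ enters the rate. A fitting error shared by many outcomes is visible in a weighted average of their residuals, where the noise does not accumulate. It can therefore be removed even if the outcomes use unrelated classes.

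The improvement is polynomial. Take one treatment, $m\ge\sqrt n$, $a=b=0$ and $s=t=n^{-1/8}$. Every rule that analyzes the outcomes separately has worst-case error $\gtrsim n^{-1/4}$ per coefficient, even if it is minimax for each one. The joint rate is $n^{-1/2}$. More generally, enough outcomes give arbitrary classes the box rate $q+AB$ (Section 6).

Our second main result concerns adaptation (Section 5). When the aggregated budgets and $md/n$ are small, one rule attains the rate without knowing any budget. If they vanish and the nuisance term is negligible, this rule agrees to first order with the estimator that knows every nuisance function.

## 2 Experiment and certificate vectors

Condition on distinct covariates $x_1,\dots,x_n$, and identify a function $f$ with $n^{-1/2}(f(x_i))_i\in\mathbb R^n$. All data matrices carry the same factor $n^{-1/2}$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for Frobenius norm, and $Q_k$ for column $k$ of $Q$. Observe

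$$T=\pi_0+U\in\mathbb R^{n\times d},\qquad Y=T\beta_0+\mu_0+E\in\mathbb R^{n\times m},\tag{2}$$

where $\pi_0,\mu_0,\beta_0$ are deterministic.

Fix $\rho=(B_0,v_-)$ with $0<v_-\le1\le B_0$. Let $u_i,\varepsilon_i$ be the rows of $\sqrt nU,\sqrt nE$. The pairs $(u_i,\varepsilon_i)$ are independent across $i$ and satisfy, for all vectors $v,w$,

$$\mathbb E(e^{v'u_i}\mid\varepsilon_i)\le e^{B_0^2\|v\|^2/2},\qquad \mathbb E(e^{w'\varepsilon_i}\mid u_i)\le e^{B_0^2\|w\|^2/2}.\tag{3}$$

This holds when $u_i$ and $\varepsilon_i$ are independent centered sub-Gaussian vectors with constant $B_0$. It permits heteroskedasticity and correlation across outcomes, provided the noise spectrum stays bounded. We also require

$$\mathbb EU'U\succeq v_-I,\qquad \|\pi_0\|\le B_0,\qquad \max_k\|\mu_{0k}\|\le B_0,\qquad \beta_0\in[-3,3]^{d\times m}.\tag{4}$$

The outcome nuisances may be identical, orthogonal, or anything between.

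For a bounded Euclidean set $K$, let $\mathfrak G(K)=n^{-1/2}\mathbb E\sup_{f\in K}\langle g,f\rangle$, with $g$ standard Gaussian. For a nonempty closed class $\mathcal G\subset\mathbb R^n$, define

$$K(\mathcal G,r)=\{\alpha(f-\tilde f):f,\tilde f\in\mathcal G,\ 0\le\alpha\le1,\ \alpha\|f-\tilde f\|\le r\},$$

$$r(\mathcal G)=\inf\{r>0:\mathfrak G(K(\mathcal G,r))\le r^2\}.$$

This is the usual critical radius. Because $\mathfrak G(K(\mathcal G,r))/r$ is nonincreasing, the defining inequality holds for every positive $r\ge r(\mathcal G)$.

A public instance $\Gamma$ lists one class for each outcome and each treatment. For $a,s\in[0,1]^m$ and $b,t\in[0,1]^d$, the certificates are

$$\operatorname{dist}(\mu_{0k},\mathcal G_{\mu k})\le a_k,\quad r(\mathcal G_{\mu k})\le s_k,\qquad \operatorname{dist}(\pi_{0j},\mathcal G_{\pi j})\le b_j,\quad r(\mathcal G_{\pi j})\le t_j.\tag{5}$$

Let $\mathcal P(\Gamma)$ contain the laws satisfying (2)–(5). Taking the outer supremum over instances with a compatible law, put

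$$\mathcal R=\sup_\Gamma\ \inf_{\widehat\beta}\ \sup_{\mathcal P(\Gamma)}\bigl(\mathbb E\|\widehat\beta-\beta_0\|_F^2\bigr)^{1/2}.$$

The rule may use $\Gamma,\rho$ and the budgets. Unspecified constants depend only on $\rho$.

## 3 Sharp rate and the aggregation law

Put

$$q_*=\sqrt{md/n},\qquad \bar a=\|a\|_2,\quad \bar s=\|s\|_4,\quad \bar b=1\wedge\|b\|_2,\quad \bar t=1\wedge\|t\|_4.$$

A bar on $A,B,M,O,P$ or $X$ denotes evaluation at these four totals.

**Theorem 1 (Aggregation law).** *There are positive constants $c_\rho,C_\rho$ such that, for every $m\ge1$, every $1\le d\le c_\rho n$ and all budget vectors,*

$$c_\rho(q_*+\bar X)\le\mathcal R\le C_\rho(q_*+\bar X).$$

*The lower bound holds with independent standard Gaussian noise entries.*

The number of outcomes is unrestricted, and $\bar a,\bar s$ may exceed one. When $\bar A\ge1$, the product $\bar A\bar B$ dominates the other three terms up to a constant. Section 4 proves the lower bound. Section 5 and the appendices prove the upper bound.

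## 4 Rank-one lower bounds

Take independent standard Gaussian noise throughout. With zero classes and zero nuisances, let $\beta_0$ be uniform on $\{\pm q/2\}^{d\times m}$. Flipping one entry gives Kullback–Leibler divergence $1/2$. Assouad's argument yields $\mathcal R\gtrsim q_*$.

**Two labels with one marginal law.** Fix nonnegative unit vectors $v\in\mathbb R^d$, $w\in\mathbb R^m$, and amplitudes $\gamma>0$, $0<\eta\le1$. For $\phi\in\mathbb R^n$ and a label $\ell=\pm1$, set

$$\pi_0=\ell\eta\,\phi v',\qquad \mu_0=\gamma\,\phi w',\qquad \beta_0=-\ell\Delta\,vw',\qquad \Delta=\frac{\gamma\eta}{1+\eta^2}.$$

This is a Gaussian version of the P cancellation in Anonymous (2026). Suppose first that $\phi\sim N(0,I/n)$. In each unscaled row, the components along $v$ and $w$ have covariance $-\ell\Delta(1+\eta^2)+\ell\gamma\eta=0$. Their variances are $1+\eta^2$ and $1+\gamma^2/(1+\eta^2)$. The remaining components are independent standard normals. Both labels therefore produce the same law $\mathbb Q$.

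**A finite codebook.** Let $\varrho^2=\gamma^2+\eta^2$ and $J=\lceil100(1+\varrho^2)^n\rceil$. Draw independent $\phi_1,\dots,\phi_J\sim N(0,I/n)$, and let $\overline{\mathbb P}_\ell$ be the uniform mixture over these codewords.

For a fixed label, the bijection $(T,Y)\mapsto(T,Y-T\beta_0)$ and a rotation reduce each row to a scalar Gaussian channel with amplitude $\varrho$. Let $p_z$ be the density of $N(\varrho z,1)$ and $\bar p$ that of $N(0,1+\varrho^2)$. Gaussian integration gives $\mathbb E_{z\sim N(0,1)}\int p_z^2/\bar p=1+\varrho^2$. Independence of the codewords then gives

$$\mathbb E\chi^2(\overline{\mathbb P}_\ell,\mathbb Q)=\frac{(1+\varrho^2)^n-1}{J}\le\frac1{100}.$$

Replace every codeword of norm greater than five by zero. The expected fraction replaced is at most $1/25$. The expected total variation between the resulting mixtures is thus at most $2(1/20+1/25)<1/2$. Fix a codebook for which it is below $1/2$. The two targets are $2\Delta$ apart, so every rule has Bayes squared loss at least $\Delta^2/4$.

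**Verifying the certificates.** Put $\psi=1\wedge(\gamma+\eta+q)$. The codebook satisfies

$$\mathfrak G(\{\pm\phi_j\})\le5\min\{1,\sqrt{2\log(2J)/n}\}\le C\psi.$$

There are two ways to make the outcome side compatible, with a small universal $c_0$.

- *Zero classes.* Take $w=a/\bar a$. Then (5) holds if $\gamma\le c_0\bar a$.
- *Dictionaries.* Take $w_k=s_k^2/\bar s^2$ and $\mathcal G_{\mu k}=\{\pm\gamma w_k\phi_j:j\le J\}$. The approximation error is zero, and every localized complexity is at most $C\gamma w_k\psi$. Then (5) holds if $\gamma\psi\le c_0\bar s^2$.

The normalization of $w$ in the second choice produces the $\ell_4$ norm. On the treatment side, the same choices require $\eta\le c_0\bar b$ or $\eta\psi\le c_0\bar t^2$. For a sufficiently small universal $c$, use

| Term | $\gamma/c$ | $\eta/c$ | Outcome classes | Treatment classes |
|---|---|---|---|---|
| $\bar A\bar B$ | $\bar a\vee\bar s^2$ | $\bar b\vee\bar t^2$ | zero if $\bar a\ge\bar s^2$, else dictionaries | zero if $\bar b\ge\bar t^2$, else dictionaries |
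| $\bar M$ | $\bar s\wedge\bar t$ | $\bar s\wedge\bar t$ | dictionaries | dictionaries |
| $\bar O$ | $\bar a\wedge\bar t$ | $\bar t$ | zero | dictionaries |
| $\bar P$ | $\bar s$ | $\bar b\wedge\bar s$ | dictionaries | zero |

A term below $q$ is already covered by the parametric bound. Otherwise the four rows have $\psi\le1$, $\psi\le3(\bar s\wedge\bar t)$, $\psi\le3\bar t$ and $\psi\le3\bar s$, respectively. This verifies (5). Every row has $\eta\le c$ and $\gamma w_k\le c$, which verifies (4). Since $\Delta\ge\gamma\eta/2$, the largest of the five bounds gives $\mathcal R\gtrsim q_*+\bar X$. ∎

## 5 Joint calibration without budget inputs

Write $x=\bar a+\bar s$, $y=\bar b+\bar t$, and

$$W=\min\{\bar ay+x^2,\ \bar bx+y^2\}.$$

The oracle estimator regresses $Y-\mathbb EY$ on $U$ and equals $\beta^{\rm or}=\beta_0+(U'U)^{-1}U'E$. Let $\Pi$ clip entries to $[-3,3]$.

**Theorem 2 (Adaptation and oracle equivalence).** *There are $c_*=c_*(\rho)\in(0,1)$ and a randomized rule $\widehat\beta$, using only $\Gamma,\rho$ and the data, such that*

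$$\max\{\bar a,\bar s,\bar b,\bar t,q_*\}\le c_*\quad\Longrightarrow\quad\mathbb E\|\Pi\widehat\beta-\beta_0\|_F^2\le C(q_*+W)^2.$$

*Along any sequence of compatible laws for which this maximum tends to zero and $W=o(q_*)$,*

$$\|\widehat\beta-\beta^{\rm or}\|_F=o_{\Pr}(q_*).$$

Averaging $\Pi\widehat\beta$ over the auxiliary randomness gives a deterministic rule with the same risk bound.

**One norm for all classes.** Set $h^2=\log(en)/n$ and $h_p^2=p/n+h^2$. For each of the $m+d$ classes, put $r_l=h\vee r(\mathcal G_l)$. These radii are determined by $\Gamma$. Let $\mathcal K$ be the closed convex hull of the Euclidean unit ball and all the sets $r_l^{-2}K(\mathcal G_l,r_l)$. Its gauge $|\cdot|_{\mathcal K}$ is a norm. It satisfies $|f|_{\mathcal K}\le\|f\|$ and

$$|f|_{\mathcal K}\le r_l(\|f\|\vee r_l)\qquad(f\in\mathcal G_l-\mathcal G_l).\tag{6}$$

For $Q\in\mathbb R^{n\times p}$, define

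$$N(Q)=\sup_{f\ne0}\frac{\|Q'f\|}{|f|_{\mathcal K}+h_p\|f\|},\qquad N^*(Q)=N(Q)\vee\max_kN(Q_k).$$

Single columns use $p=1$. Appendix A shows that noise matrices satisfy $N^*\le\kappa$ with high probability, for a fixed $\kappa=\kappa(\rho)$. The numerator is a Euclidean norm over columns, so the constraint controls all linear combinations of residuals at once.

**Calibrated residuals.** For $\nu\in\{\mu,\pi\}$, let $\mathcal G_\nu$ be the set of matrices whose columns lie in the corresponding classes. Choose

$$\operatorname{Res}_\nu(V)\in\operatorname*{argmin}_{N^*(Q)\le\kappa}\operatorname{dist}_F(V-Q,\mathcal G_\nu).\tag{7}$$

All ties are broken lexicographically, which makes the selections Borel.

**The rule.**

1. For each $k$, let $(\check\beta_k,\check G_k)$ minimize $\|Y_k-T\beta-g\|$ over $[-3,3]^d\times\mathcal G_{\mu k}$. Let $L$ minimize $N(L)$ subject to $L'T=I_d$. The pilot is $\beta^{\rm pil}=L'(Y-\check G)$.
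2. Put $R=\operatorname{Res}_\pi(T)$. Draw $\Omega\in\mathbb R^{n\times m}$ with independent $N(0,1/n)$ entries, and define
$$\Phi(\beta)=\beta+(R'R)^{-1}R'\{\operatorname{Res}_\mu(Y-T\beta+\Omega)-\Omega\}.$$
3. Let $[\cdot]$ round entries to the nearest multiple of $q$. Start from $\beta^{(0)}=[\beta^{\rm pil}]$ and iterate $\beta^{(i+1)}=[\Phi(\beta^{(i)})]$. Output $\widehat\beta=\Phi(\beta^{(I)})$, where $I=\lceil\log_2n\rceil$.

The output is zero if $L$ or $(R'R)^{-1}$ does not exist.

**Why the rule works.** By (6), a unit combination of in-class fitting errors has gauge of order at most $(\sum_kr_k^4)^{1/2}$ when the classes are correct. Constraint (7) converts this into an $\ell_4$ bound on the operator norm of the error matrix. It also gives both branches of $W$ for the cross product of the outcome and treatment errors.

The remaining difficulty is that the outcome fit depends on $U$ whenever $\beta\ne\beta_0$. Adding $\Omega$ limits this dependence to $O(n\|\beta-\beta_0\|_F^2)$ units of information, which makes $\Phi$ a contraction up to the statistical error. Rounding makes that bound valid for all iterates on the same sample. Appendix B gives the proof. Appendix C handles large budgets by splitting the outcomes into groups.

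## 6 Many outcomes and the box rate

In this section $d=1$ and $n\ge1/c_\rho$. Every outcome has the same budgets, so $a,s,b,t$ are scalars. The classes may still differ across outcomes. Call a rule *separable* if its $k$th coefficient uses only $(T,Y_k)$ and public information. Let $\mathcal R^{\rm sep}$ be the minimax risk over such rules.

**Corollary 3 (Joint and separate estimation).** *For every $m$,*

$$\frac{\mathcal R}{\sqrt m}\asymp q+AB+\Bigl(s^2\wedge\frac{t^2}{\sqrt m}\Bigr)+\Bigl(at\wedge\frac{t^2}{\sqrt m}\Bigr)+\Bigl(s^2\wedge\frac{bs}{m^{1/4}}\Bigr),$$

$$\frac{\mathcal R^{\rm sep}}{\sqrt m}\asymp q+X(a,s,b,t).$$

*In particular, $\mathcal R/\sqrt m\asymp q+AB$ whenever $m\ge nB^2$.*

*Proof.* Substitute $\bar a=\sqrt m\,a$ and $\bar s=m^{1/4}s$ in Theorem 1. Since $bs/m^{1/4}\le bs^2+b/\sqrt m$, the last three terms sum to at most $AB+2B/\sqrt m$.

For separable rules, the upper bound is Theorem 1 applied to each outcome. For the lower bound, take a one-outcome prior from Section 4. Give all $m$ outcomes the same class, coefficient and nuisance, with independent noise. Each $(T,Y_k)$ has the one-outcome law, and the Bayes squared losses add. ∎

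For $a=b=0$ and $s=t$, the joint rate is $q+s^4+s^2/\sqrt m$. It is parametric if and only if

$$s\lesssim\min\{(m/n)^{1/4},\ n^{-1/8}\}.$$

**Corollary 4 (A budget-free $n^{-1/8}$ rule).** *Suppose $n\to\infty$, $m\ge\sqrt n$, $a,b=o(n^{-1/4})$ and $s,t=o(n^{-1/8})$. Apply Theorem 2 to groups of between $\lceil\sqrt n\rceil$ and $2\lceil\sqrt n\rceil$ outcomes. For every $\delta>0$,*

$$\frac1m\sum_{k=1}^m\Pr\{\sqrt n\,|\widehat\beta_k-\beta_k^{\rm or}|>\delta\}\to0.$$

*Proof.* In every group the aggregated budgets vanish, $q_*\asymp n^{-1/4}$, and $W\le CB=o(q_*)$. The fraction of entries exceeding the threshold is at most $1\wedge\{\|\widehat\beta-\beta^{\rm or}\|_F^2/(\delta q_*)^2\}$. Its expectation tends to zero. The convergence is uniform over groups because Theorem 2 holds along every sequence. ∎

**Corollary 5 (Entropy exponents add).** *Fix $\xi_\mu,\xi_\pi\in(0,1/2)$ and $C_0\ge1$. Consider correctly specified classes in the unit ball whose log covering numbers at scale $\delta$ are at most $C_0\delta^{-1/\xi_\mu}$ for outcomes and $C_0\delta^{-1/\xi_\pi}$ for the treatment. If $m\ge n^{1-2\xi_\pi}$, their worst-class risk per coefficient has order*

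$$q+n^{-(\xi_\mu+\xi_\pi)}.$$

*For separable rules it is at least of order $n^{-2\xi/(1+2\xi)}\gg q$, where $\xi=\xi_\mu\vee\xi_\pi$. Constants may also depend on $C_0$ and the exponents.*

*Proof.* Dudley's integral, truncated at $n^{-\xi_\nu}$, bounds the global complexity by $Cn^{-\xi_\nu}$. Hence $s^2\lesssim n^{-\xi_\mu}$ and $t^2\lesssim n^{-\xi_\pi}$, and Corollary 3 gives the upper bound.

For the joint lower bound, use the first row of the table with $s^2=n^{-\xi_\mu}$ and $t^2=n^{-\xi_\pi}$. Each class lies in a ball of radius $5cn^{-\xi_\nu}$. Below that radius its entropy is at most $n\log(15cn^{-\xi_\nu}/\delta)\le\delta^{-1/\xi_\nu}$.

For separable rules, replicate the second row with $s=t=r=n^{-\xi/(1+2\xi)}$. Its dictionaries have radius at most $5cr$ and log cardinality at most $2c^2nr^2+6$. Since $nr^2=r^{-1/\xi}\ge1$, both entropy bounds hold for small $c$. ∎

## 7 Related work, limitations, and conclusion

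Gu (2025) posed the scalar four-budget problem. SADE gives the outcome-only bound (Gu et al., 2026), and our pilot is a version of it with $d$ treatments. TAME gives the two branches of $W$ (Gu, 2026). Hu & Simchi-Levi (2026) and Anonymous (2026) prove matching lower bounds. The latter also obtains adaptation by minimizing a free residual under double calibration (Liu et al., 2023), an idea we reuse in (7). These results concern one coefficient.

The condition $\xi_\mu+\xi_\pi\ge1/2$ in Corollary 5 is the familiar threshold for ordered series and Hölder models (Donald & Newey, 1994; Robins et al., 2009). With one outcome and an unordered dictionary, Bradic et al. (2019) show that one approximation exponent must exceed $1/2$. Corollary 5 recovers the additive threshold from entropy alone.

Multi-task regression gains from shared supports (Lounici et al., 2011). Multi-outcome confounder adjustment uses latent factors together with sparse effects or negative controls (Wang et al., 2017). Theorem 1 assumes none of these. Our codebook is a soft-covering argument in the sense of Wyner (1975), and adding noise to control data reuse follows Russo & Zou (2016).

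**Limitations.** Our experiment differs from the bounded iid model of Anonymous (2026). The design is fixed, the certificates use empirical norms and Gaussian complexity, and (3) also centers treatment noise given outcome noise. Theorem 1 at $m=d=1$ is therefore an analogue of that paper's theorem. The gain needs a bounded noise spectrum and is an average over coefficients: taking $w$ to be a coordinate vector in Section 4 shows that a prespecified coefficient retains the scalar lower bound. Outside the range of Theorem 2, the optimal rule uses the budgets. Efficient solution of (7) remains open.

**Conclusion.** The $2(m+d)$ certificates affect the minimax risk only through two $\ell_2$ norms and two $\ell_4$ norms. With one treatment, the terms $M,O,P$ cannot be large for many outcomes at once. Joint calibration exploits this and, given enough outcomes, attains the box rate for arbitrary classes.

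## A Concentration and the pilot

Appendices A and B assume $q_*\le c_*$, where $c_*$ is chosen last. Then $n\ge c_*^{-2}$, and $h,h_m,h_d$ can be made arbitrarily small. Put

$$\lambda=\sqrt m\,h_d^2+\sqrt d\,h_m^2.$$

Direct calculation gives

$$\lambda/q_*\le2q_*+2\log(en)/\sqrt n,\qquad \max\{m^{1/4}h,\ d^{1/4}h,\ h_m,\ h_d\}\le\sqrt\lambda.\tag{8}$$

Also $\|Q\|\le2N(Q)$ for matrices with $1$, $m$ or $d$ columns.

### A.1 Noise matrices are calibrated

Write $\operatorname{rad}S=\sup_{f\in S}\|f\|$. We use three standard facts for bounded symmetric sets containing zero (Talagrand, 2014, Chapter 2; Vershynin, 2018, Chapters 5 and 8).

1. *Sub-Gaussian comparison.* If $\mathbb Ee^{\langle f,\xi\rangle}\le e^{\sigma^2\|f\|^2/(2n)}$ for all $f$, then with probability at least $1-2e^{-z}$,
$$\sup_{f\in S}\langle f,\xi\rangle\le C\sigma\{\mathfrak G(S)+\operatorname{rad}S\sqrt{z/n}\}.$$
2. *Chevet's inequality.*
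$$\mathfrak G\{fv':f\in S,\ v\in\mathbb R^p,\ \|v\|\le1\}\le C\{\mathfrak G(S)+\operatorname{rad}S\sqrt{p/n}\}.$$
3. *Finite unions.*
$$\mathfrak G\Bigl(\bigcup_{l\le k}S_l\Bigr)\le\max_l\mathfrak G(S_l)+\max_l\operatorname{rad}S_l\sqrt{2\log k/n}.$$

Each of the $m+d+1$ sets generating $\mathcal K$ has complexity at most one and radius at most $1/h$. Fact 3 gives $\mathfrak G(\mathcal K)\le3$.

The set $S=\{f:|f|_{\mathcal K}+h_p\|f\|\le1\}$ lies in $\mathcal K$ and has radius at most $1/h_p$. Apply Facts 1 and 2 with $z=\log(2n^2)$, to each noise matrix and to each of its columns. For a fixed $\kappa(\rho)$, except with probability $C/n$,

$$N^*(U),\ N^*(E),\ N^*(E+\Omega)\le\kappa.\tag{9}$$

In particular $\|T\|\le C$.

With the same order of failure probability,

$$\|U'U-\mathbb EU'U\|+\|U'\pi_0\|+\max_k\|T'E_k\|\le Ch_d.\tag{10}$$

The first term follows from Bernstein's inequality on a $1/4$-net of the sphere. The other two follow from Facts 1 and 2, conditioning on $U$ for the last one.

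Finally, let $H\in\mathbb R^{n\times d}$ be any function of $U$. By (3) and Fact 1,

$$\mathbb E(\|H'E\|_F^2\mid U)\le B_0^2\|H\|^2q_*^2,\qquad \Pr\{\|H'E\|_F>C\|H\|(q_*+h)\}\le1/n.\tag{11}$$

### A.2 Pilot error

**Lemma 6 (Outcome-only bound).** *If $\max_ks_k\le c_*$, then on (9)–(10), $\|L\|\le C$ and*

$$\|\beta^{\rm pil}-\beta_0-L'E\|_F\le C(\bar a+\bar s^2+\lambda).$$

*No restriction on $b,t$ is needed.*

*Proof.* By (10), $T'U$ has a bounded inverse. The matrix $U(T'U)^{-1}$ is feasible for $L$, so $N(L)\le C$.

Fix $k$, and let $g$ be a closest point to $\mu_{0k}$ in its class. Put

$$f=g-\check G_k,\quad \vartheta=\beta_{0k}-\check\beta_k,\quad D=T\vartheta+f,\quad \tau=r_k+h_d,\quad \varphi=\|f\|\vee r_k.$$

Equations (6) and (9) give $\|L'f\|+|E_k'f|\le C\tau\varphi$. Since $\vartheta=L'(D-f)$,

$$\|\vartheta\|\le C(\|D\|+\tau\varphi),\qquad \|f\|\le\|D\|+C\|\vartheta\|.$$

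Absorbing the small factor $\tau$ yields $\varphi+\|\vartheta\|\le C(\|D\|+r_k)$. The least-squares inequality is

$$\|D\|^2\le2a_k\|D\|+2|E_k'T\vartheta|+2|E_k'f|\le2a_k\|D\|+C\tau(\|D\|+r_k).$$

Thus $\varphi\le C(a_k+\tau)$. Column $k$ of the error in the lemma equals $L'(\mu_{0k}-g)+L'f$, and has norm at most $C(a_k+s_k^2+h_d^2)$. Sum the squares over $k$. ∎

## B Proof of the adaptive upper bound

### B.1 The deterministic $\ell_4$ estimate

**Lemma 7 (Calibrated errors).** *Let $V=G_0+Z_0+Q_0$ have $p$ columns, with $G_0\in\mathcal G_\nu$, $\|Z_0\|_F\le\alpha$ and $N^*(Q_0)\le\kappa$. Let $r$ be the vector of radii $r_l$ on side $\nu$. Put $\Xi=\operatorname{Res}_\nu(V)-Q_0$ and $\chi=\alpha+\|r\|_4$. Then $N^*(\Xi)\le2\kappa$ and*

$$\|\Xi\|\le C(\chi+h_p).\tag{12}$$

*Every $H$ with $p'$ columns and $N(H)\le2\kappa$ satisfies*

$$\|H'\Xi\|_F\le C\{\chi^2+\sqrt p\,h_{p'}^2+\alpha\|H\|\}.\tag{13}$$

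*Proof.* The bound on $N^*$ is the triangle inequality. Since $Q_0$ is feasible in (7), we can write $\Xi=F+D$, where $F\in\mathcal G_\nu-\mathcal G_\nu$ and $\|D\|_F\le2\alpha$. The column constraints and (6) give

$$\|F_k\|^2=F_k'\Xi_k-F_k'D_k\le Cr_k(\|F_k\|\vee r_k)+\|D_k\|\|F_k\|.$$

Hence $\|F_k\|\le C(r_k+\|D_k\|)$. It follows that

$$\omega:=\Bigl(\sum_k|F_k|_{\mathcal K}^2\Bigr)^{1/2}\le C(\|r\|_4^2+\|r\|_\infty\alpha)\le C\chi^2,\qquad \|F\|_F\le Cp^{1/4}\chi.$$

For a unit vector $v$, Cauchy–Schwarz gives $|Fv|_{\mathcal K}\le\omega$. The matrix constraint therefore yields

$$\|Fv\|^2\le2\kappa(\omega+h_p\|Fv\|)+2\alpha\|Fv\|,$$

which proves (12). Applying the constraint on $H$ to each $F_k$ gives

$$\|H'F\|_F\le2\kappa(\omega+h_{p'}\|F\|_F)\le C(\chi^2+\sqrt p\,h_{p'}^2).$$

Add $\|H'D\|_F\le2\alpha\|H\|$ to obtain (13). ∎

For a candidate $\beta$, write

$$\Theta=\beta_0-\beta,\qquad e=\|\Theta\|_F,\qquad V_\beta=\mu_0+T\Theta+E+\Omega,$$

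$$\Xi_\pi=R-U,\qquad \Xi_\beta=\operatorname{Res}_\mu(V_\beta)-E-\Omega.$$

Assume the hypothesis of Theorem 2. On (9), Lemma 7 applies to $T$ with $\alpha=\bar b$. It applies to every $V_\beta$ with $Q_0=E+\Omega$ and $\alpha=\bar a+Ce$. By (8) and (12),

$$\|\Xi_\pi\|\le C(y+\sqrt\lambda),\qquad \|\Xi_\beta\|\le C(x+e+\sqrt\lambda).\tag{14}$$

Apply (13) in both orders. Up to a constant, $\|\Xi_\pi'\Xi_\beta\|_F$ is bounded by each of

$$x^2+e^2+\lambda+(\bar a+e)(y+\sqrt\lambda),\qquad y^2+\lambda+\bar b(x+e+\sqrt\lambda).$$

Absorbing the products with $\sqrt\lambda$ gives

$$\|\Xi_\pi'\Xi_\beta\|_F\le C\{W+\lambda+e(e+y)\}.\tag{15}$$

### B.2 Dependence on treatment noise

Put $\Psi_\beta=\Xi_\beta-U\Theta$. The identity

$$\Psi_\beta=\operatorname{Res}_\mu(V_\beta)-V_\beta+\mu_0+\pi_0\Theta$$

shows that, for fixed $\beta$, this matrix is a deterministic function of $V_\beta$.

**Lemma 8 (Uniform decoupling).** *There is a random variable $\zeta\ge0$ with $\Pr(\zeta>z)\le\exp\{-nz^2/(4B_0^2)\}$ such that, on $\{\|U\|\le2\kappa\}$,*

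$$\|U'\Psi_\beta\|_F\le C\|\Psi_\beta\|(e+q_*+\zeta)\qquad\text{for all }\beta\in q\mathbb Z^{d\times m}.$$

*Proof.* Fix $\beta$. Define a reference law for $(U,E,V_\beta)$ by keeping $(U,E)$ and deleting $U\Theta$ from $V_\beta$. Under that law, $U$ is centered and sub-Gaussian given $(E,V_\beta)$, by (3).

For $\|H\|_F=1$, we have $\langle H,U'\Psi_\beta\rangle=\langle U,\Psi_\beta H'\rangle$ and $\|\Psi_\beta H'\|_F\le\|\Psi_\beta\|$. A $1/2$-net of such $H$ shows that

$$\mathcal B_\beta=\{\|U'\Psi_\beta\|_F>2\tau\|\Psi_\beta\|\}$$

has reference probability at most $5^{md}\exp\{-n\tau^2/(2B_0^2)\}$.

Given $(U,E)$, the actual law is a Gaussian shift of the reference law. Its likelihood ratio has second moment $\exp(n\|U\Theta\|_F^2)$. Cauchy–Schwarz gives

$$\Pr(\mathcal B_\beta,\ \|U\|\le2\kappa)\le5^{md/2}\exp\{2\kappa^2ne^2-n\tau^2/(4B_0^2)\}.$$

Take $\tau=C(e+q_*)+z$ with $C$ sufficiently large. The right side is then at most

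$$3^{-md}\exp\{-ne^2-nz^2/(4B_0^2)\}.$$

For every real $\theta$, $\sum_{j\in\mathbb Z}\exp\{-(j-\theta)^2\}\le1+\sqrt\pi<3$. The sum over lattice points is therefore at most $\exp\{-nz^2/(4B_0^2)\}$. On $\{\|U\|\le2\kappa\}$, let $\zeta$ be the least $z\ge0$ for which no $\mathcal B_\beta$ occurs. Set $\zeta=0$ elsewhere. ∎

### B.3 Contraction and oracle equivalence

Let $\mathcal E$ be the event on which (9) and (10) hold, the probability bound in (11) is met for $H=L$ and $H=R$, and $\zeta\le2B_0h$. Then $\Pr(\mathcal E^c)\le C/n$.

Put $\epsilon=x+y+\sqrt\lambda$. On $\mathcal E$, (14) gives $\|R'R-U'U\|\le C\epsilon$, so $R'R\succeq v_-I/2$. The definition of $\Phi$ gives the exact identity

$$R'R\{\Phi(\beta)-\beta_0\}=R'E+(U'U-R'R)\Theta+U'\Psi_\beta+\Xi_\pi'\Xi_\beta.$$

Since $\|\Psi_\beta\|\le C(\epsilon+e)$, Lemma 8 and (15) show that every lattice point satisfies

$$\|\Phi(\beta)-\beta_0-(R'R)^{-1}R'E\|_F\le C_1\{W+\lambda+(\epsilon+e)(e+q_*+\zeta)\}.\tag{16}$$

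Fix $\delta=1\wedge(4C_1)^{-1}$, and let $e_i=\|\beta^{(i)}-\beta_0\|_F$. Rounding moves a matrix by at most $q_*/2$. Whenever $\epsilon,e_i\le\delta$, (16) implies

$$e_{i+1}\le e_i/2+\Delta_*,\qquad \Delta_*=C_2(q_*+W+\zeta+\|R'E\|_F),$$

with $C_2\ge1$.

Now choose $c_*$ so small that $\epsilon\le\delta$, $e_0\le\delta$ and $\Delta_*\le\delta/2$ on $\mathcal E$. Lemma 6 supplies the bound on $e_0$. By induction every $e_i\le\delta$, and $e_I\le2\Delta_*+1/n$. One more use of (16) gives $\|\widehat\beta-\beta_0\|_F\le C\Delta_*$.

The constraint in (7) ensures $\|R\|\le2\kappa$ on every sample. Thus (11) and Lemma 8 give $\mathbb E\Delta_*^2\le C(q_*+W)^2$. After clipping, $\mathcal E^c$ contributes at most $36md\cdot C/n$ to the squared risk. This proves the first assertion of Theorem 2.

Under the sequence conditions, $\epsilon\to0$, $W+\lambda=o(q_*)$, and $e_I+\zeta=O_{\Pr}(q_*)$. The right side of (16) at $\beta^{(I)}$ is therefore $o_{\Pr}(q_*)$. Finally, (11) and (14) give

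$$\|(R-U)'E\|_F=O_{\Pr}(\epsilon q_*),\qquad \|(R'R)^{-1}-(U'U)^{-1}\|=O_{\Pr}(\epsilon).$$

We may thus replace $R$ by $U$ in the leading term, which proves the second assertion. ∎

## C Large budgets and assembly of Theorem 1

**Rate algebra.** We first check that $W\le C\bar X$. By symmetry, suppose $x\le y$. Then $W\le3\bar ay+\bar s^2$. If $\bar a\le\bar t$, we have $\bar a\bar t=\bar O$. Otherwise $\bar a\bar t\le(\bar b+\bar t)\bar t\le\bar a\bar b+\bar O$. Also $\bar s\le2\bar b$ or $\bar s\le2\bar t$, so $\bar s^2\le2\bar P+4\bar M$. These bounds prove the claim.

**Making individual budgets small.** Put $c_1=c_*^2/3$ and assume $d/n\le c_1^2$. Whenever $s_k>c_1$, replace that outcome class by $\{0\}$. Its approximation error is then at most $B_0$, by (4).

Next multiply $Y$ and all outcome classes by $c_1/B_0$. This preserves (3)–(4) and does not increase any critical radius. The new budgets satisfy

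$$a_k',s_k'\le c_1,\qquad a_k'\le a_k+s_k^2/c_1,\qquad s_k'\le s_k.$$

Undoing the scaling changes the risk by a constant factor. The weights $\omega_k=(a_k')^2+(s_k')^4+d/n$ obey

$$\omega_k\le c_*^4/3,\qquad \sum_k\omega_k\le C(\bar A^2+q_*^2).\tag{17}$$

**Large treatment budgets.** Suppose $\bar b\vee\bar t>c_*$, so that $\bar B\ge c_*^2$. Apply the clipped pilot separately to each outcome. Lemma 6 and (11) bound the squared risk for outcome $k$ by $C\omega_k$, including the failure event. By (17), the total is at most $C(q_*^2+\bar A^2\bar B^2)$.

**Small treatment budgets.** Suppose $\bar b\vee\bar t\le c_*$. Group consecutive outcomes greedily, keeping each group's total weight at most $c_*^4$. Every group satisfies the hypothesis of Theorem 2. Apply the derandomized rule to each group.

If there is one group and no class was replaced, the risk is at most $C(q_*+W)\le C(q_*+\bar X)$.

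Otherwise there are at most $C(\bar A^2+q_*^2)$ groups. Indeed, all groups but the last have weight greater than $2c_*^4/3$, and any replacement forces $\bar A\ge c_1^2$. Within a group, the second branch of $W$ is at most $2\bar b+(\bar b+\bar t)^2\le C\bar B$. Summing the squared risks gives

$$Cq_*^2+C(\bar A^2+q_*^2)\bar B^2\le C(q_*^2+\bar A^2\bar B^2).$$

Every bound is uniform over the public instance. Together with Section 4, this proves Theorem 1. ∎
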